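\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\lep}{\leq^{+}}
\newcommand{\gep}{\geq^{+}}
\newcommand{\eqp}{=^{+}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark:} }

\title{The chain rule as an axiom for Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Taveneaux~\cite{Tav} showed that the classical bounds on prefix-free complexity $\K$ do not characterize it, and asked for axioms that do. In this paper we take the chain rule as an axiom, as is done for Shannon entropy, and we solve it with constant precision. We find all upper semicomputable functions that are stable under partial computable maps and satisfy the Levin--G\'acs chain rule, provided that their asymptotic cost per bit $\lambda$ is a computable real. No counting bound or Kraft inequality is assumed. Each such function equals $\lambda\K(x|z)+O(1)$ when $|x|\leq|z|$, and is given everywhere by an explicit formula in $\lambda$ and one very slowly growing function. For $\lambda=1$, the further requirement that no trivial sequence computes the halting problem characterizes $\K$ up to an additive constant. We also show, for $\lambda=1$, that if the hard half of the chain rule is replaced by a length bound, then the largest possible deviation from $\K$ has the order of the inverse Ackermann function.
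\end{abstract}

\section{Introduction}

Shannon entropy and Kolmogorov complexity both measure information, but they are justified in different ways. For entropy there are uniqueness theorems. Faddeev~\cite{Fad} showed that the chain rule, with symmetry and continuity, determines entropy up to the choice of a unit (see also~\cite{Lei}). Acz\'el, Forte and Ng~\cite{AFN} showed that the symmetric, expansible, additive and subadditive entropies are exactly the nonnegative combinations of Shannon entropy and Hartley entropy (the logarithm of the size of the support). Complexity, in contrast, is defined by a machine, and its laws are proved afterwards. One would like to know how much choice these laws leave.

Levin~\cite[Theorem~5]{Lev} observed that a function which is invariant under computable recodings and does not increase under projections is at most a constant multiple of complexity. Shen~\cite{She82,She15} characterized plain complexity by semicomputability, stability under partial computable functions, a length bound and a counting bound. Taveneaux~\cite{Tav} extended this to conditional plain complexity and proved that the analogous system fails for $\K$. His counter-example is $\K+\alpha^*$, where $\alpha^*$ is unbounded but grows more slowly than any computable order. He left open the problem of finding natural axioms for $\K$.

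These systems obtain constant precision by postulating bounds with constant precision. They do not use the central law of the theory, the chain rule of Levin, G\'acs~\cite{Gac} and Chaitin~\cite{Cha}:
\begin{equation}\label{chainK}
\K(x,y|z)=\K(x|z)+\K(y|x,\K(x|z),z)+O(1).
\end{equation}
We treat (\ref{chainK}) as a functional equation. A \emph{solution} is a function $\A$ that satisfies it and is upper semicomputable and stable. Every solution has a \emph{unit} $\lambda$, its asymptotic cost per bit. Our only normalization is that $\lambda$ is a computable real, for instance~$1$.

In Section~\ref{sec:local} we show that such a solution equals $\lambda\K(x|z)+O(1)$ whenever $x$ is bounded by a fixed computable function of $z$. We also discuss what happens when the hypotheses are weakened. Our main result is in Section~\ref{sec:global}: up to a constant, the solutions with computable unit $\lambda$ are exactly the functions
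$$\lambda\,\K\big(x,h(x|z)\,\big|\,z\big)+h(x|z),\qquad\text{where } h(x|z)=\max\{h(x)-h(z),0\}$$
and $h$ is non-decreasing, upper semicomputable and stable. These are the properties for which $\alpha^*$ was built in~\cite{Tav}, so the obstruction found there is the only one. The result is an algorithmic counterpart of the Acz\'el--Forte--Ng theorem, in which $h$ plays the part of Hartley entropy: it sees only the size of an object. To our knowledge no classification of this kind was known.

In Section~\ref{sec:axioms} we deduce an answer to Taveneaux's question. Up to a constant, $\K$ is the only solution with unit $1$ for which no trivial sequence computes the halting problem.

We identify strings with natural numbers in length-lexicographic order, so that $0$ is the empty string. We use Cantor's pairing $\tup{x,y}$, which is at least $\max\{x,y\}$, and iterate it for tuples. Brackets are omitted inside complexities, and $\A(x)$ means $\A(x|0)$. The symbols $\lep$ and $\eqp$ mean inequality and equality up to an additive constant. Constants may depend on the functions under discussion, but not on their arguments. We say that $u$ \emph{determines} $v$ if $\K(v|u)=O(1)$.

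Besides (\ref{chainK}) and its consequence $\K(x,\K(x|z)|z)\eqp\K(x|z)$, we use the coding theorem: if a real-valued function $F$ is upper semicomputable and $\sum_x2^{-F(x|z)}\leq1$ for all $z$, then $\K\lep F$ (see~\cite{DH,SUV}). Note that $n\mapsto\lceil\lambda n\rceil$ is computable for every computable real $\lambda$.

\section{The chain rule}\label{sec:local}

We keep the two qualitative axioms of Shen, semicomputability and stability, in their conditional form. His two quantitative axioms are replaced by the chain rule.

\begin{definition}\label{def:sol}
A function $\A:\N\times\N\to\N$ is a \emph{solution} if it has the following properties.
\begin{enumerate}
\item\label{h1} Semicomputability: the relation $\A(x|z)\leq n$ is computably enumerable.
\item\label{h2} Stability: for each partial computable $f$, wherever $f$ is defined,
$$\A(f(x,z)|z)\lep\A(x|z)\qquad\text{and}\qquad\A(x|z)\lep\A(x|f(z)).$$
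\item\label{h3} Chain rule: $\A(x,y|z)\eqp\A(x|z)+\A(y|x,\A(x|z),z)$.
\end{enumerate}
\end{definition}

We first collect some consequences of stability and of the inequality $\lep$ in the chain rule. They give subadditivity:
\begin{equation}\label{sub}
\A(x,y|z)\lep\A(x|z)+\A(y|x,z)\lep\A(x|z)+\A(y|z).
\end{equation}
Thus $M(n)=\max_{|x|=n}\A(x)$ satisfies $M(n+m)\lep M(n)+M(m)$. By Fekete's lemma the limit
$$\lambda=\lim_{n\to\infty}M(n)/n$$
exists and is finite. We call it the \emph{unit} of $\A$. In particular $\A(p|z)=O(|p|+1)$. Applying this and (\ref{sub}) to a shortest program $p$, we get
\begin{equation}\label{lip}
\A(y|z)\leq\A(x|z)+O(\K(y|x,z)+1),\qquad \A(y|z)=O(\K(y|z)+1).
\end{equation}
Finally, if $z$ determines $w$ then $\A(x|z)\lep\A(x|w)$, because only finitely many functions $f$ are involved. So in either argument of $\A$ we may exchange objects that determine each other.

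\begin{theorem}\label{thm:local}
Let $\A$ be a solution with computable unit $\lambda$. Then $\A(x|z)\gep\lambda\K(x|z)$ for all $x,z$. Moreover, for every total computable $f$,
$$\A(x|z)\eqp\lambda\K(x|z)\qquad\text{whenever }\K(x|z)\leq f(z).$$
In particular this equality holds when $|x|\leq|z|$, and when $z=|x|$.
\end{theorem}

The unit is only an asymptotic quantity. The next two lemmas turn it into bounds with constant precision. In both cases a single violation could be repeated many times, and this would change the unit.

\begin{lemma}\label{lem:lower}
$\A(x|z)\gep\lambda\K(x|z)$. Only the inequality $\lep$ of the chain rule is needed for this.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Choose $c\geq1$ such that $\A(x,y|z)\leq\A(x|z)+\A(y|z)+c$ always holds. By the coding theorem it suffices to show that
$$\sum_x2^{-(\A(x|z)+c)/\lambda}\leq1\qquad\text{for all }z.$$
Suppose this fails for some $z$, which we now fix. Then there are a finite set $S$, a number $\lambda'\in(0,\lambda)$ and positive rationals $(q_x)_{x\in S}$ with sum $1$ such that
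$$q_x\leq2^{-(\A(x|z)+c)/\lambda'}<1.$$

As in arithmetic coding, divide $[0,1)$ repeatedly in the proportions $q_x$. Each word $x_1\dots x_m$ over $S$ receives a half-open interval of length $\prod_iq_{x_i}$. Given a string $s$ of length $n\geq2$, take the shortest word whose interval contains $0.s$ and has length at most $2^{-n}$. This length is at least $2^{-n}\min_xq_x$, and $m=O(n)$. The string $s$ can be computed from $n$, $m$ and $\tup{x_1,\dots,x_m}$. By (\ref{sub}), with constants depending on the data just fixed,
$$\A(s)\lep\A(s|z)\leq\sum_i\big(\A(x_i|z)+c\big)+O(\log n)\leq\lambda'n+O(\log n).$$
This contradicts $M(n)/n\to\lambda$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
$\A(p|n)\lep\lambda n$ for all $n$ and all strings $p$ of length $n$.
\end{lemma}

\begin{proof}
Let $c$ be an integer bound for the error in the chain rule. We claim that for every $n\geq1$ there is a condition $w$ such that
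\begin{equation}\label{goodw}
\A(p|w)\leq\lceil\lambda n\rceil+c\qquad\text{for all $p$ of length $n$.}
\end{equation}
Otherwise fix an $n$ for which there is none. Put $u_0=0$ and $u_{i+1}=\tup{u_i,p_{i+1}}$, where $p_{i+1}$ violates (\ref{goodw}) for $w=\tup{u_i,\A(u_i),0}$. The chain rule gives $\A(u_m)\geq m(\lambda n+1)$. But $u_m$ is computed from the concatenation $p_1\dots p_m$, so $\A(u_m)\lep M(mn)=\lambda mn+o(m)$. This contradiction proves the claim.

Property (\ref{goodw}) is computably enumerable in $n$ and $w$. Hence a suitable $w$ can be computed from $n$, and stability gives $\A(p|n)\lep\A(p|w)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:local}]
Only the upper bound remains. Let $N=f(z)$, and let $q$ be a shortest prefix-free program for $x$ given $z$, of length $k\leq N$. By counting, there is a string $r$ of length $N-k$ with $\K(r|x,\A(x|z),z)\geq N-k$. The pair $\tup{x,r}$ is computed from $qr$ and $z$. The chain rule and the two lemmas give
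$$\A(x|z)+\lambda(N-k)\lep\A(x,r|z)\lep\A(qr|z)\lep\A(qr|N)\lep\lambda N.$$
Hence $\A(x|z)\lep\lambda k$. \qed
\end{proof}

\rem The proof does not depend on what is added to the condition in the chain rule. Theorem~\ref{thm:local} remains true if the condition $\tup{x,\A(x|z),z}$ is replaced by $\tup{x,\sigma(x,z),z}$ for an arbitrary function $\sigma$. This covers Chaitin's form of the rule, where $\sigma$ is a shortest program.

\subsection{Weakening the hypotheses}

The conclusion of Theorem~\ref{thm:local} fails if we drop any hypothesis of Definition~\ref{def:sol}, or either half of the chain rule.

\begin{itemize}
\item[\textbullet] Without hypothesis~\ref{h1}, we can take $\K$ relativized to the halting problem.
\item[\textbullet] Without hypothesis~\ref{h2}, we can take $\A(x|z)=L(x)$, where $L(0)=L(1)=1$ and $L(\tup{x,y})=L(x)+L(y)$ for $\tup{x,y}\geq2$. Here $\A(x|x)$ is unbounded.
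\item[\textbullet] With only $\gep$ in hypothesis~\ref{h3}, we can take $\K-\lfloor\sqrt{\K}\rfloor$.
\item[\textbullet] With only $\lep$ in hypothesis~\ref{h3}, we can take $\K+\lfloor\sqrt{\K}\rfloor$.
\end{itemize}

The last example violates Lemma~\ref{lem:upper}. One may therefore try to keep the easy half of the chain rule and postulate the length bound, as Shen does. This comes remarkably close to working. Let $\gamma$ denote the inverse Ackermann function.

\begin{theorem}\label{thm:ack}
Suppose that $\A$ satisfies hypotheses~\ref{h1} and~\ref{h2} and the inequality $\lep$ of hypothesis~\ref{h3}, has unit $1$, and satisfies $\A(x\,|\,|x|)\lep|x|$. Then
$$\K(x)\lep\A(x)\leq\K(x)+O\big(\gamma(\K(x))\big).$$
There are such an $\A$ and an $\varepsilon>0$ with $\A(x)\geq\K(x)+\varepsilon\gamma(\K(x))$ for infinitely many~$x$.
\end{theorem}

The proof is in the appendix. Nothing below depends on it.

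\section{The solutions with computable unit}\label{sec:global}

The equality in Theorem~\ref{thm:local} does not cover objects that are enormous compared with the condition. In particular it does not determine $\A(x)$. We now describe exactly what freedom remains.

\begin{definition}
A function $h:\N\to\N$ is \emph{stable} if $h(f(n))\lep h(n)$ for each partial computable $f$. It is \emph{slow} if it is non-decreasing, stable and upper semicomputable. For slow $h$ we put $h(x|z)=\max\{h(x)-h(z),0\}$ and
$$\K_{\lambda,h}(x|z)=\lambda\,\K\big(x,h(x|z)\,\big|\,z\big)+h(x|z).$$
\end{definition}

We will often use two properties of a non-decreasing stable function $g$. First, $g(\tup{x,y})\eqp\max\{g(x),g(y)\}$. Second, $g(y)\lep g(x)$ whenever a fixed algorithm computes $y$ from $x$ and from a number that is computably bounded in~$x$.

Let $\alpha(n)=\min_{i>n}\K(i)$ be Solovay's function. Let $\alpha^*(n)$ be the number of iterations of $\alpha$ needed to bring $n$ down to $\max\{m:\alpha(m)\geq m\}$ or less. It is proved in~\cite[Section~3]{Tav} that $\alpha^*$ is slow and unbounded. It has the largest possible order of growth. Indeed, the second property gives $h(n)\lep h(\alpha(n))$ for every slow $h$, and by iteration $h=O(\alpha^*+1)$.

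\begin{theorem}\label{thm:main}
Let $\lambda\geq0$ be a computable real.
\begin{itemize}
\item[(a)] For every solution $\A$ with unit $\lambda$ there is a slow function $h$ with $\A\eqp\K_{\lambda,h}$. This $h$ is unique up to a bounded difference.
\item[(b)] For every slow $h$ there is a solution $\A$ with unit $\lambda$ and $\A\eqp\K_{\lambda,h}$.
\end{itemize}
Consequently every solution with unit $\lambda$ satisfies
$$\lambda\K(x|z)\lep\A(x|z)\leq\lambda\K(x|z)+O(\alpha^*(x)+1),$$
and for some solution $\A(x)-\lambda\K(x)\gep\alpha^*(x)$.
\end{theorem}

We need three lemmas. The first deals with the fact that a difference of upper semicomputable functions need not be upper semicomputable. For a stable function this causes no harm, because $x$, used as a time bound, suffices to compute all values that are noticeably below the value at $x$.

Say that $g$ is \emph{boundedly approximable} if it is the limit of a computable sequence $g_t$ whose number of changes at $n$ is bounded by a computable function of $n$. Upper semicomputable functions from $\N$ to $\N$ have this property.

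\begin{lemma}\label{lem:H}
Let $g$ be non-decreasing, stable and boundedly approximable. There is an upper semicomputable $H:\N\times\N\to\N$ such that:
\begin{itemize}
\item[(i)] $H(x|z)\eqp\max\{g(x)-g(z),0\}$, and the function $H(\cdot|0)$ is slow;
\item[(ii)] if $x\leq v$, then $\tup{x,v,z,H(v|z)}$ determines $H(x|z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T(n)$ be the least $t\geq n$ such that $g_s(m)=g(m)$ for all $s\geq t$ and $m\leq n$. The function $T$ is non-decreasing and lower semicomputable. Its value at $n$ is computed from $n$ and the total number of changes on $[0,n]$, so $g(T(n))\lep g(n)$.

Let $\tau(x)=\min\{n:T(n)\geq x\}$. This function is non-decreasing and upper semicomputable. Since $\tau(x)\leq x\leq T(\tau(x))$, we have
\begin{equation}\label{tau}
g(\tau(x))\eqp g(x),\qquad\text{and}\qquad g_x(m)=g(m)\ \text{ for all }m<\tau(x).
\end{equation}
Define
$$H(x|z)=\max\big(\{0\}\cup\{g_x(m)-g_x(z):z\leq m<\tau(x)\}\big).$$
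This expression is computable from $x$, $z$ and $\tau(x)$, and is non-decreasing in $\tau(x)$. So $H$ is upper semicomputable. Its value is $g(\tau(x)-1)-g(z)$ if $z<\tau(x)$, and $0$ otherwise. With (\ref{tau}) and the stability of $g$, this gives~(i).

For (ii) there are three cases, and two bits say which one occurs. If $x,z<\tau(v)$, then $g(x)=g_v(x)$ and $g(z)=g_v(z)$ can be computed. If $z\geq\tau(v)$, then $g(x)\leq g(v)\lep g(z)$, so $H(x|z)=O(1)$. If $x\geq\tau(v)$, then $g(x)\eqp g(v)$, so $H(x|z)\eqp H(v|z)$. \qed
\end{proof}

The second lemma says that the two summands of $\K_{\lambda,h}$ can be recovered from their sum.

\begin{lemma}\label{lem:split}
Let $H:\N\times\N\to\N$ be upper semicomputable. Put $j_0=H(x|z)$, $k_0=\K(x,j_0|z)$ and $a_0=\lceil\lambda k_0\rceil+j_0$. If
\begin{equation}\label{cand}
j\geq H(x|z),\qquad k\geq\K(x,j|z),\qquad\lceil\lambda k\rceil+j\leq a_0,
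\end{equation}
then $j\eqp j_0$ and $\lambda k\eqp\lambda k_0$. If $\lambda>0$, then $\tup{x,z,a_0}$ determines $j_0$ and $k_0$.
\end{lemma}

\begin{proof}
We have $k_0\leq k+O(\log(j-j_0+2))$. Therefore
$$0\leq j-j_0\leq\lambda(k_0-k)+1\leq O(\log(j-j_0+2)).$$
This bounds $j-j_0$, and then also $\lambda|k_0-k|$. Given $x$, $z$ and $a_0$, the pairs $(j,k)$ satisfying (\ref{cand}) can be enumerated, and $(j_0,k_0)$ is one of them. If $\lambda>0$, the first pair found is at bounded distance from $(j_0,k_0)$. \qed
\end{proof}

Now fix a solution $\A$ with unit $\lambda$. We would like to subtract the chain rule of $\lambda\K$ from that of $\A$, but the two rules have different conditions. We therefore pass to objects that contain both of their own complexities. They are found by a contraction argument of the kind used by Bauwens and Shen~\cite{BS}. For $s\in\N^4$, let $\|s\|$ be the maximum norm.

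\begin{lemma}\label{lem:compl}
There is a constant $c_0$ such that for all $x,z,z'$ there is $u=\tup{x,s}$, with $s\in\N^4$, satisfying
$$\big\|s-\big(\A(u|z),\K(u|z),\A(u|z'),\K(u|z')\big)\big\|\leq c_0.$$
Every such $u$ satisfies $\K(u)=O(\K(x)+1)$ and is bounded by a computable function of $x$.
\end{lemma}

\begin{proof}
Let $\Phi(s)$ be the displayed vector of four complexities. By (\ref{lip}), applied to $\A$ and to $\K$,
$$\|\Phi(s)-\Phi(s')\|\leq O\big(\log(\|s-s'\|+2)\big)\leq\tfrac12\|s-s'\|+c,$$
where the integer $c$ does not depend on $x,z,z'$. Choose $s$ minimizing the integer $d=\|\Phi(s)-s\|$. Then $d\leq\|\Phi(\Phi(s))-\Phi(s)\|\leq d/2+c$, so we can take $c_0=2c$.

For any $u$ as in the statement, (\ref{lip}) gives
$$\|s\|=O(\K(u)+1)=O\big(\K(x)+\log(\|s\|+2)\big).$$
Hence $\|s\|=O(\K(x)+1)$, and both bounds follow. \qed
\end{proof}

We call such a $u$ a \emph{completion of $x$ over $z$ and $z'$}. When only one of the two conditions matters, we mention only that one.

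\begin{proof}[of Theorem~\ref{thm:main}(a)]
Put $\D=\A-\lambda\K$, so that $\D\gep0$ by Theorem~\ref{thm:local}.

\medskip\noindent\emph{Step 1: comparing completions.}
A completion $u$ over $z$ determines $\A(u|z)$ and $\K(u|z)$. So the two chain rules can be subtracted, and they give $\D(u,y|z)\eqp\D(u|z)+\D(y|u,z)$ for all $y$. For two completions $u,v$ over $z$, we can expand $\D(u,v|z)$ in both orders:
\begin{equation}\label{swap}
\D(u|z)+\D(v|u,z)\eqp\D(v|z)+\D(u|v,z).
\end{equation}
Suppose that $u$ completes $x$, that $v$ completes $y$, and that $\K(y)=O(x+z+1)$, where $x$ and $z$ are read as numbers. Then $\K(v|u,z)=O(\tup{u,z}+1)$ by Lemma~\ref{lem:compl}, so $\D(v|u,z)=O(1)$ by Theorem~\ref{thm:local}. Since $\D\gep0$, we obtain
\begin{equation}\label{compare}
\K(y)=O(x+z+1)\quad\Longrightarrow\quad\D(v|z)\lep\D(u|z).
\end{equation}

\medskip\noindent\emph{Step 2: the function $h$.}
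Let $\widehat y$ be the least completion of $y$ over $0$ and $0$, and define
$$g(n)=\max\big(\{0\}\cup\{\A(\widehat y)-\lceil\lambda\K(\widehat y)\rceil:y\leq n\}\big).$$
This function is non-decreasing. For $y\leq n$ we have $\K(y)=O(n+1)$, so (\ref{compare}) gives
\begin{equation}\label{gD}
g(n)\eqp\D(u)\qquad\text{for every completion $u$ of $n$ over $0$.}
\end{equation}
If $f$ is partial computable, then $\K(f(n))=O(n+1)$. So (\ref{compare}) and (\ref{gD}) show that $g$ is stable.

By Lemma~\ref{lem:compl}, $g(n)$ is computed from the values of $\A(\cdot)$ and $\K(\cdot)$ below a bound computable from $n$. Carry out this computation with the stage-$t$ upper approximations, ignoring any $y$ that has no apparent completion below the bound. The result converges to $g(n)$, and it changes only when one of these approximations decreases. Hence $g$ is boundedly approximable.

Let $H$ be given by Lemma~\ref{lem:H}, and put $h=H(\cdot|0)$. Then $h$ is slow, $h\eqp g$, and $H(x|z)\eqp h(x|z)$.

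\medskip\noindent\emph{Step 3: arbitrary conditions.}
Let $w$ be a completion of $x$ over $z$ and $z$. We claim that
\begin{equation}\label{DH}
\D(w|z)\eqp H(x|z).
\end{equation}
Take a completion $u$ of $z$ and a completion $v$ of $\tup{x,z}$, both over $0$ and $z$. We have $\K(u)=O(z+1)$ and $v\geq z$. So by Theorem~\ref{thm:local} the quantities $\D(u|z)$, $\D(u|v,z)$ and $\D(u|v,0)$ are bounded. Equation (\ref{swap}), over $z$ and over $0$, now reads
$$\D(v|z)\eqp\D(v|u,z),\qquad\D(v)\eqp\D(u)+\D(v|u,0).$$
Since $u$ contains $z$, we have $\D(v|u,z)\eqp\D(v|u,0)$. By (\ref{gD}),
$$\D(v|z)\eqp\D(v)-\D(u)\eqp g(\tup{x,z})-g(z)\eqp H(x|z).$$
Finally $\D(w|z)\eqp\D(v|z)$, by (\ref{compare}) in both directions. This proves (\ref{DH}).

\medskip\noindent\emph{Step 4: from $w$ back to $x$.}
Put $a=\A(w|z)$, $k=\K(w|z)$, $j_0=H(x|z)$ and $k_0=\K(x,j_0|z)$. By (\ref{DH}) we have $a\eqp\lambda k+j_0$. The object $w$ consists of $x$ and a vector at bounded distance from $(a,k,a,k)$. So $w$ and $\tup{x,j_0,k}$ determine each other, and
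$$k\eqp\K(x,j_0,k|z),\qquad\text{while}\qquad k_0\eqp\K(x,j_0,k_0|z).$$
Thus $|k-k_0|=O(\log(|k-k_0|+2))$, which means $k\eqp k_0$. It follows that
$$a\eqp\lambda k_0+j_0\eqp\K_{\lambda,h}(x|z).$$

It remains to bound $d=a-\A(x|z)$. We have $a\eqp\A(x,w|z)$ and $\K(w)=O(x+1)$. The chain rule and Theorem~\ref{thm:local} give
$$d\eqp\A(w|x,\A(x|z),z)\eqp\lambda\K(w|x,\A(x|z),z).$$
If $\lambda=0$ we are done. Otherwise, by Lemma~\ref{lem:split}, the triple $\tup{x,z,a}$ determines $j_0$ and $k_0$, and hence $w$. Since $a=\A(x|z)+d$, the right-hand side is $O(\log(|d|+2))$. Therefore $d=O(1)$, and $\A\eqp\K_{\lambda,h}$.

For uniqueness, suppose $\K_{\lambda,h}\eqp\K_{\lambda,h'}$. Taking $z=0$, we see that $e=|h(x)-h'(x)|$ satisfies $e=O(\log(e+2))$, so $e$ is bounded. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:H} to $g=h$ and define
$$\A(x|z)=\min\big\{\lceil\lambda\K(x,j|z)\rceil+j:\ j\geq H(x|z)\big\}.$$
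This function is upper semicomputable, and by Lemma~\ref{lem:split}
$$\A(x|z)\eqp\lambda\K(x,H(x|z)|z)+H(x|z)\eqp\K_{\lambda,h}(x|z).$$
Hence
\begin{equation}\label{sandwich}
\lambda\K(x|z)+h(x|z)\lep\A(x|z)\leq\lambda\K(x|z)+O(\alpha^*(x)+1).
\end{equation}
In particular the unit is $\lambda$, and $\A(x|z)$ is bounded by a computable function of~$x$.

For stability, let $f$ be partial computable. There is a constant $c$ such that $H(f(x,z)|z)\leq H(x|z)+c$ and $H(x|z)\leq H(x|f(z))+c$. Both inequalities of hypothesis~\ref{h2} follow by replacing the optimal $j$ with $j+c$ and using the stability of~$\K$.

For the chain rule, put
$$w=\tup{x,\A(x|z),z},\quad i=H(x|z),\quad j=H(y|w),\quad l=H(\tup{x,y}|z).$$
We have $h(w)\eqp\max\{h(x),h(z)\}$, and therefore
$$i+j\eqp\max\{h(x),h(y),h(z)\}-h(z)\eqp l.$$
This settles the case $\lambda=0$. If $\lambda>0$, then by Lemma~\ref{lem:split} the objects $w$ and $\tup{x,i,\K(x,i|z),z}$ determine each other. So (\ref{chainK}) gives
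$$\K(x,i|z)+\K(y,j|w)\eqp\K(x,i,y,j|z).$$
By Lemma~\ref{lem:H}(ii) with $v=\tup{x,y}$, the tuple $\tup{x,y,l,z}$ determines $i$, and hence $j$. Conversely $i$ and $j$ determine $l$. So the right-hand side is $\K(x,y,l|z)+O(1)$. Multiplying by $\lambda$ and adding $i+j\eqp l$, we get $\A(x|z)+\A(y|w)\eqp\A(x,y|z)$.

The last assertion of the theorem follows from (a) and (\ref{sandwich}), with $h=\alpha^*$ for the lower bound. \qed
\end{proof}

\section{Axioms for prefix-free complexity}\label{sec:axioms}

By Theorem~\ref{thm:local}, $\K$ is the least solution with unit $1$. Minimality, however, compares $\K$ with other functions, and we would prefer an axiom about $\A$ alone.

Call an infinite binary sequence $X$ \emph{$\A$-trivial} if its prefixes satisfy $\A(X\uh n)\lep\A(n)$. According to $\A$, such a sequence carries no information beyond the lengths of its prefixes. It is reasonable to ask that it should not solve the halting problem~$\emptyset'$. For $\K$ this is a theorem of Downey, Hirschfeldt, Nies and Stephan~\cite{DHNS}: no $\K$-trivial sequence computes $\emptyset'$. It is exactly the missing axiom.

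\begin{theorem}\label{thm:axioms}
Let $\A:\N\times\N\to\N$ be upper semicomputable. Then $\A(x|z)\eqp\K(x|z)$ if and only if the following hold:
\begin{enumerate}
\item $\A$ satisfies stability and the chain rule of Definition~\ref{def:sol};
\item $\max_{|x|=n}\A(x)=n+o(n)$;
\item no $\A$-trivial sequence computes $\emptyset'$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three properties are preserved under bounded changes of $\A$, and $\K$ has them by (\ref{chainK}) and~\cite{DHNS}. Conversely, the first two give $\A\eqp\K_{1,h}$ for a slow $h$. If $h$ is bounded, then $\A\eqp\K$. So assume that $h$ is unbounded. We construct a set $X$ that computes $\emptyset'$ and such that
\begin{equation}\label{Xdet}
\tup{n,h(n)}\text{ determines }X\uh n.
\end{equation}
This contradicts the third property, because $h(X\uh n)\eqp h(n)$ and hence
$$\A(X\uh n)\eqp\K(X\uh n,h(n))+h(n)\lep\K(n,h(n))+h(n)\eqp\A(n).$$

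Fix a non-increasing computable approximation $h_t$ of $h$ and an enumeration $\emptyset'_t$ of $\emptyset'$. The \emph{table for $m$ at stage $t$} consists of the restrictions of $h_t$ and $\emptyset'_t$ to $[0,m]$. Let $B(m)$ be the least $t>m$ at which this table has its final value. It is computed from $m$ and the final table, whose code is computably bounded in $m$. Hence $h(B(m))\lep h(m)$. Define
$$b_0=0,\qquad b_{i+1}=B(b_i),\qquad X=\{b_{i+1}:h(b_{i+1})>h(b_i)\}.$$
The set $X$ is infinite because $h$ is unbounded. Its element number $m$, counting from $0$, is at least $B(b_m)$, and $b_m\geq m$. So this element is a stage by which $\emptyset'$ is fully enumerated on $[0,m]$. Thus $X$ computes $\emptyset'$.

To prove (\ref{Xdet}), let $n\geq b_1$ and let $i$ be maximal with $b_{i+1}\leq n$. Then $b_i\leq n<B(B(b_i))$, so $j=h(b_i)$ is at bounded distance from $h(n)$. It is therefore enough to compute $X\uh n$ from $n$, $j$ and one more bit.

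For $m<n$, let $B_n(m)$ be the least $t>m$ at which the table for $m$ is the same as at stage $n$. This is computable, and it equals $B(m)$ if $B(m)\leq n$. Iterating $B_n$ from $0$ thus produces a sequence that begins with $b_0,\dots,b_{i+1}$, although we do not know $i$. Moreover $h_n$ agrees with $h$ on $b_0,\dots,b_i$.

Generate this sequence until $h_n$ first takes the value $j$. This happens at or before $b_i$. The terms at which $h_n$ has increased so far are exactly the elements of $X$ up to $b_i$. The only other possible element of $X$ up to $n$ is $b_{i+1}$, and the extra bit says whether it belongs to $X$. If it does, it is the first term of the sequence at which $h_n$ exceeds $j$. \qed
\end{proof}

\rem The set $X$ is not $\K$-trivial, so (\ref{Xdet}) shows that $\K(n,h(n))-\K(n)$ is unbounded for every unbounded slow $h$. For $\lambda>0$, the inner occurrence of $h$ in $\K_{\lambda,h}$ therefore cannot be omitted. Unlike in the Acz\'el--Forte--Ng theorem, the two kinds of solution do not simply add.

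In particular, no solution satisfies $\A(x)\eqp\K(x)+\alpha^*(x)$. Such a solution would have unit $1$, so $\K(x)+\alpha^*(x)\eqp\K(x,h(x))+h(x)$ for some slow $h$. Substituting $x=\tup{y,h(y)}$ gives $h\eqp\alpha^*$, and then $\K(x,h(x))\eqp\K(x)$, which is impossible. So the chain rule excludes the counter-example of~\cite{Tav} but admits its variant $\K(x,\alpha^*(x))+\alpha^*(x)$.

\medskip
Two questions remain. Our proofs use the computability of the unit, and we have not classified the solutions whose unit is not computable. We also do not know what the solutions are when stability is required only for total computable functions, the weakening studied in~\cite{Tav} for plain complexity.

\newpage

\section*{Appendix}

We prove Theorem~\ref{thm:ack}. Let $F_1(i)=2^i$ and $F_{r+1}(i)=F_r^{(i)}(1)$, where the superscript denotes iteration. We use the following version of the inverse Ackermann function:
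$$\gamma(n)=\min\{r\geq1:F_r(3)>n\}.$$
Each $F_r$ is increasing and begins with the values $1,2,4$. We also have $F_{r+1}(b)\geq F_r(b+1)$ for $b\geq3$. Let $S_r$ be the range of $F_r$ and let $S_0=\N$, so that $S_0\supseteq S_1\supseteq\cdots$.

\subsection*{The upper bound in Theorem~\ref{thm:ack}}

Lemma~\ref{lem:lower} gives $\K\lep\A$. Choose $n_0$ such that $\K(n)\leq n$ for $n\geq n_0$. For these $n$ put
$$\delta(n)=\max\big\{\A(n,\K(n),q)-n:\ |q|=n-\K(n)\big\}.$$
We use three facts.

\begin{itemize}
\item[(i)] \emph{$\delta(n)\leq O(\K(n)+1)$.} This follows from (\ref{sub}), (\ref{lip}) and the length bound.

\item[(ii)] \emph{If $\K(x,n)\lep n$, then $\A(x)\lep n+\delta(n)$.} By (\ref{chainK}) we have $\K(x|n,\K(n))\lep n-\K(n)$. Pad a shortest program, or remove boundedly many of its bits, to get a string $q$ of length $n-\K(n)$. Then $\tup{n,\K(n),q}$ determines $x$.

\item[(iii)] \emph{If $m\geq n_0$ is a fixed computable function of $n$ and $\K(n)\leq m\leq n$, then $\delta(n)\lep\delta(m)$.} Split $q=q_1q_2$ with $|q_2|=n-m$, and put $y=\tup{n,\K(n),q_1}$. Then $\K(y,m)\lep\K(n)+|q_1|=m$, so $\A(y)\lep m+\delta(m)$ by (ii). Also $\A(q_2|y)\lep n-m$. Now apply (\ref{sub}).
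\end{itemize}

For $n>4$, let $r(n)$ be the largest $r$ with $n\in S_r$, so that $r(n)<\gamma(n)$. Let $m(n)$ be the largest element of $S_{r(n)+1}$ below $n$. Write $r=r(n)$ and $m=m(n)$. If $r=0$, then $n<2m$. If $r\geq1$, the next element of $S_{r+1}$ after $m$ is $F_r(m)$, so $n=F_r(i)$ for some $i<m$. In both cases
$$\K(n)=O(\log m+\log(r+2)).$$
If $m>4$, then $r<r(m)<\gamma(m)\leq m$. So there is $n_1>\max\{n_0,4\}$ such that $\K(n)\leq m(n)$ whenever $m(n)\geq n_1$.

Start from $n\geq n_1$ and iterate the map $m(\cdot)$ for as long as its values remain at least $n_1$. Each step increases $r(\cdot)$, so there are fewer than $\gamma(n)$ steps, and (iii) applies to each. The last value $n'$ has $m(n')<n_1$, so $\K(n')=O(\log(\gamma(n)+2))$. By (i) we get $\delta(n)\leq O(\gamma(n))$. Taking $n=\K(x)$ in (ii) finishes the proof. \qed

\subsection*{The example in Theorem~\ref{thm:ack}}

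As in the construction for total functions in~\cite{Tav}, we use a machine whose instructions are encoded wastefully. Let $(\psi_e)$ be a standard enumeration of the partial computable functions, and let $\overline{s}$ be the string $s$ with every bit doubled. Define a self-delimiting machine $V$ recursively:
\begin{align*}
V(\overline{001^e0},z)&=\psi_e(z),\\
V(\overline{01}\,q,z)&=q&&\text{if }|q|=z,\\
V(\overline{10}\,pp',z)&=V(p',x)&&\text{where }x=V(p,z),\\
V(\overline{11}\,pp',z)&=\tup{x,V(p',\tup{x,|p|,z})}&&\text{where }x=V(p,z).
\end{align*}
Let $\A(x|z)$ be the least length of a $p$ with $V(p,z)=x$. It is upper semicomputable. The second rule gives the length bound, and the fourth gives the inequality $\lep$ of the chain rule. The first, third and fourth rules give stability. Finally $\K(x)\lep\A(x)\leq|x|+O(\log(|x|+2))$, so the unit is $1$.

Suppose that $V(p,0)=x$ and that $p$ contains $r$ doubled instruction bits. Writing each of them once gives a program for another prefix-free machine, so $\K(x)\leq|p|-r+c$ for some constant $c$.

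Moreover, $p$ consists of at most $2r$ blocks, each a doubled bit or a string $q$ read by the second rule. The position where a block ends is computed from the preceding blocks. Define $T_0=\{0\}$ and
$$T_{j+1}=\{\ell':\ \ell\leq\ell'\text{ and }\K(\ell')\leq2\ell+c\text{ for some }\ell\in T_j\}.$$
If the integer $c$ is large enough, then $T_j\subseteq T_{j+1}$ and $|p|\in T_{2r}$. Applied to a shortest $p$, this gives
\begin{equation}\label{inT}
\A(x)\leq\K(x)+d\quad\Longrightarrow\quad\A(x)\in T_{2(d+c)}.
\end{equation}

We now find gaps in $T_j$. Put $G_0(b)=3b$ and $G_{i+1}(b)=G_i^{(N)}(b)$, where $N=2^{2b+c}$. Suppose that $b\geq1$ and that the interval $[b,G_{i+1}(b))$ misses $T_l$. Then every element of $T_{l+1}$ in this interval comes from some $\ell<b$, so its complexity is less than $2b+c$. There are fewer than $N$ such elements. The interval is a disjoint union of $N$ intervals of the form $[b',G_i(b'))$, and so one of them misses $T_{l+1}$.

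Let $d$ be large and $j=2(d+c)$. The interval $[j,G_j(j))$ misses $T_0$. After $j$ applications of the previous argument, we find inside it an interval $[b,3b)$ that misses $T_j$. Since $\K$ is unbounded and $\K(x+1)\eqp\K(x)$, there is an $x$ with $\K(x)\eqp2b$. If we had $\A(x)\leq\K(x)+d$, then $\A(x)$ would lie in $[b,3b)$, because $d\leq b/2$ and $\A\gep\K$. This contradicts (\ref{inT}). Hence
$$\A(x)>\K(x)+d\qquad\text{and}\qquad\K(x)<G_j(j).$$

It remains to bound $G_j(j)$. Choose $r_0$ such that $F_r(b)\geq2^{2b+c}+b$ for all $r\geq r_0$ and $b\geq3$. In particular $G_0\leq F_{r_0}$ on $[3,\infty)$. If $G_i\leq F_r$ on $[3,\infty)$ with $r\geq r_0$, then for $b\geq3$
$$G_{i+1}(b)\leq F_{r+1}(2^{2b+c}+b)\leq F_{r+1}(F_{r+1}(b))\leq F_{r+2}(b+2)\leq F_{r+4}(b).$$
Thus $G_j(j)\leq F_{r_0+4j}(j)\leq F_{r_0+5j}(3)$, and so $\gamma(\K(x))\leq r_0+5j=O(d)$. Since $d$ can be arbitrarily large, this gives infinitely many $x$ with $\A(x)-\K(x)\geq\varepsilon\gamma(\K(x))$ for a fixed $\varepsilon>0$. \qed

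\end{document}
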